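# Lower Bounds on the Parallel Iteration Complexity of Black-Box Newton Methods for Second-order Cone Programming with Large Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible interior point method of Chen et al. solves a second-order cone program with $k$ cones in $O(k^{1/2}\log\epsilon^{-1})$ iterations, whatever the dimensions of the cones. We study how far such a bound can be lowered if each iteration solves $M$ Newton systems in parallel, with arbitrary interior points, Monteiro–Zhang scalings and right-hand sides. The constraint matrix is accessed only through linear solves and matrix-vector products. Even with exact solves, every deterministic method needs
$$\Omega\left(\min\left\{\frac{k^{1/3}\log^{2/3}\epsilon^{-1}}{\log^3(kM)},\ \frac{k}{\log^9(kM)}\right\}\right)$$
iterations to estimate the optimal value with relative error $\epsilon\le1/8$. The instances minimize a sum of norms, and their cones have dimension $O(k^2M)$. For this class, with fixed $\epsilon$ and polynomial $M$, the bound is tight up to logarithmic factors. For randomized methods we prove an $\Omega(k^{1/3}/\log(kM/\eta))$ bound when the answers have backward error $\eta$ and the cone dimensions are polynomial in $k$, $M$ and $1/\eta$.

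## 1 Introduction

The iteration bounds of interior point methods (IPMs) for second-order cone programming (SOCP) depend on the number $k$ of cones and not on their dimensions. Monteiro and Tsuchiya (2000) prove an $O(k^{1/2}\log\epsilon^{-1})$ bound for the Monteiro–Zhang (MZ) family of directions. Chen et al. (2022) obtain the same bound for an infeasible IPM based on the homogeneous and self-dual model.

The latter method leaves many choices open. Its Newton system can be set up at infeasible points, such as warm starts, and with any MZ scaling. One could therefore try many points, scalings and right-hand sides at once, and combine the results. For linear programs, or cones of bounded dimension, $O(k)$ parallel queries reveal the whole constraint matrix. We ask what parallel queries can achieve when the cones are large.

Classical lower bounds for IPMs concern particular steps or trajectories near a central path (Todd and Ye, 1996; Deza et al., 2008; Allamigeon et al., 2022). Their instances are linear programs, so they do not address this question. Indeed, Jiang et al. (2026) solve linear programs with logarithmically many explicit matrix inversions.

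Lower bounds for parallel convex optimization (Nemirovski, 1994; Bubeck et al., 2019) use local oracles, which cannot see the inactive pieces of a nonsmooth function. Kornowski and Shamir (2024) treat sequential matrix-vector products. A Newton direction is different, because it is a rational function of all the data. We are not aware of an earlier polynomial lower bound that allows polynomially many Newton systems per iteration.

In this paper, we prove two such bounds for methods that access the constraint matrix as a black box.

- **Deterministic methods with exact solves (Theorem 1).** With polynomially many systems per iteration, $\Omega(k^{1/3}/\log^3k)$ iterations are needed for constant relative accuracy. The bound grows as $\log^{2/3}\epsilon^{-1}$ until it is nearly linear in $k$. It remains polynomial with $\exp(k^{1/10})$ systems per iteration.
- **Randomized methods with backward stable solves (Theorem 2).** With polynomially many systems per iteration and any inverse-polynomial backward error, $\Omega(k^{1/3}/\log k)$ iterations are needed.

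In both results the dimension exceeds the number of systems per iteration, which is unavoidable. The instances minimize a sum of norms. For that problem, about $k^{1/3}$ solves suffice at fixed accuracy (Christiano et al., 2011; Chin et al., 2013; Ene and Vladu, 2019), so polynomial parallelism cannot improve the exponent. For general SOCP in the parallel model, we leave open the gap between the exponents $1/3$ and $1/2$.

Section 2 defines the problem and the methods. Section 3 proves the deterministic bound. Its main step constructs an electrical bridge that is exactly balanced at $M$ prescribed scalings, at a cost polylogarithmic in $kM$. Section 4 treats randomized methods.

### 1.1 Notation and terminology

We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. A vector $v$ in a product of $k$ Euclidean spaces has blocks $v^{(i)}$, and
$$\|v\|_{(1)}=\sum_i\|v^{(i)}\|,\qquad \|v\|_{(\infty)}=\max_i\|v^{(i)}\|.$$
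A *block subspace* is a product of subspaces of the blocks. A *weight* is a vector $w\in(0,\infty)^k$, and $W$ is the operator that multiplies block $i$ by $w_i$. It preserves every block subspace. The arrow head matrix of $x$ is $\operatorname{mat}(x)$.

## 2 The SOCP problem and the parallel methods

### 2.1 The SOCP problem

For $B\in\mathbb R^{p\times kd}$ of full row rank and $b\neq0$, consider
$$\mathrm{OPT}(B,b)=\min\{\|v\|_{(1)}:\ Bv=b,\ v\in(\mathbb R^d)^k\}.\tag{1}$$
This is the standard SOCP $\min\{c^Tx:Ax=b,\ x\in\mathcal K\}$ with $k$ cones of dimension $d+1$, where $x^{(i)}=(t_i,v^{(i)})$, $c^Tx=\sum_it_i$ and $Ax=Bv$. The primal and dual problems are strictly feasible.

### 2.2 The parallel methods

A method knows the dimensions, $b$ and $c$. It learns about $B$ through three kinds of queries.

1. A *product query* returns $Bh$ or $B^Tg$.
2. A *weighted query* $(w,h,g)$ returns the solution $(v,y)$ of
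$$v=h+WB^Ty,\qquad Bv=g.\tag{2}$$
3. A *Newton query* specifies $x,s\in\operatorname{int}\mathcal K$, scalars $\kappa,\tau>0$, an MZ scaling $D$, and arbitrary $r_1,\dots,r_5$. It returns the solution of the following system, or reports that the system is singular:
$$\begin{aligned}
A\Delta x-b\Delta\tau&=r_1,\\
-A^T\Delta y+c\Delta\tau-\Delta s&=r_2,\\
b^T\Delta y-c^T\Delta x-\Delta\kappa&=r_3,\\
\operatorname{mat}(\bar x)D\Delta s+\operatorname{mat}(\bar s)D^{-T}\Delta x&=r_4,\\
\kappa\Delta\tau+\tau\Delta\kappa&=r_5.
\end{aligned}\tag{3}$$

Here $\bar x=D^{-T}x$ and $\bar s=Ds$. The matrix $D$ is block diagonal, and each block of $D^{-1}$ is a cone automorphism $\theta G$, with $\theta>0$, $G^TJG=J$ and $J=\operatorname{diag}(1,-1,\dots,-1)$.

A method of *width* $M$ submits at most $M$ queries in each iteration, or *round*. It may compute without limit between rounds. Queries that depend on each other's answers belong to different rounds, even if they share a factorization. Algorithm 1 of Chen et al. (2022) has constant width.

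We only require the method to output a number within $\epsilon\,\mathrm{OPT}$ of $\mathrm{OPT}$. It need not follow a path or remain in a neighborhood.

**Lemma 1.** If $BB^T=I$, the answer to any query is determined by at most $4k+3$ simultaneous weighted queries with one common weight.

*Proof.* With $W=I$, the data $(h,0)$ give $y=-Bh$, and the data $(0,g)$ give $v=B^Tg$. This covers products.

In (3), eliminate $\Delta s$ and $\Delta\kappa$. The second equation becomes
$$F\Delta x-A^T\Delta y+c\Delta\tau=r,\qquad F=D^{-1}\operatorname{mat}(\bar x)^{-1}\operatorname{mat}(\bar s)D^{-T},\tag{4}$$
with $r$ known. In one cone, $\operatorname{mat}(\bar s)-(\bar s_1/\bar x_1)\operatorname{mat}(\bar x)$ has rank at most two. So does $GG^T-I$, because $GJG^T=J$ and $J+I$ has rank one. Each block of $F$ therefore has the form
$$F^{(i)}=w_i^{-1}I+E_i,\qquad w_i>0,\quad \operatorname{rank}E_i\le4.\tag{5}$$

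Drop the $E_i$ from the reduced system, and replace the row and column of $\Delta\tau$ by those of the identity. Call the resulting nonsingular matrix $K$. In a system with matrix $K$, the first coordinates of the cones decouple and the rest is (2).

The reduced system has matrix $K+UV^T$, where $U,V$ are known and have at most $4k+2$ columns. Applying $K^{-1}$ to $U$ and to the right-hand side gives an equivalent system that is completely known. **Q.E.D.**

## 3 Analysis of the iteration complexity

The hard instance is a chain of electrical networks, called gates. After seeing the queries of a round, we append a gate that transmits no current at any of their weights. The far end of the chain is then invisible, although it affects the optimal value.

We first describe functions that networks can realize. We then construct two such functions that agree at prescribed weights, combine them into a gate, and assemble the chain.

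### 3.1 Conductance functions

An affine subspace $\mathcal E$ of a product of $k$ finite-dimensional Euclidean spaces defines
$$Y_{\mathcal E}(w)=\min_{z\in\mathcal E}z^TWz.$$
Let $\mathcal B$ be the class of functions that agree, on each finite set of weights, with some $Y_{\mathcal E}$. The following closure properties are classical in the theory of networks and operator means (Anderson and Duffin, 1969; Kubo and Ando, 1980).

**Lemma 2.**

a) $\mathcal B$ contains each $w_i$ and is closed under nonnegative linear combinations.

b) Let $Y,Y'\in\mathcal B$ be positive. If $\phi(\rho)=\int_0^\infty\frac{\rho}{\rho+s}\,d\mu(s)$ is finite for a measure $\mu\ge0$ on $(0,\infty)$, then $Y\phi(Y'/Y)\in\mathcal B$.

c) Every homogeneous polynomial of degree $n$ in $w_1^{1/n},\dots,w_k^{1/n}$ with nonnegative coefficients belongs to $\mathcal B$.

*Proof.* For a), use a single unit vector in block $i$, scalar multiples of affine spaces, and their orthogonal direct sums.

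For b), let $z_0+Z$ and $z_0'+Z'$ realize $Y$ and $Y'/s$ on a given finite set. The affine space
$$\{(tz_0+z,\ (1-t)z_0'+z'):\ t\in\mathbb R,\ z\in Z,\ z'\in Z'\}$$
realizes $\min_t\,[t^2Y+(1-t)^2Y'/s]=Y\rho/(\rho+s)$, where $\rho=Y'/Y$. On a finite set of weights, the integral over $s$ is a finite nonnegative combination of these functions, by Carathéodory's theorem for integrals.

For $0<\gamma<1$,
$$\rho^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{\rho}{\rho+s}\,s^{\gamma-1}\,ds.\tag{6}$$
Hence $\mathcal B$ is closed under weighted geometric means of positive members. Together with a), this gives c). **Q.E.D.**

We also need the Stieltjes inversion formula.

**Lemma 3.** Let $f$ be holomorphic on $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and continuous up to each side of $(-\infty,0)$. Assume $f(z)=O(|z|^\gamma)$ at $0$ and at $\infty$, where $0<\gamma<1$. Then $f=f^+-f^-$ on $(0,\infty)$, where
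$$f^\pm(\rho)=\int_0^\infty\frac{\rho}{\rho+s}\,\frac{\max\{0,\pm\operatorname{Im}f(-s+\mathrm i0)\}}{\pi s}\,ds.$$

*Proof.* Apply Cauchy's formula to $f(z)/z$ on a keyhole contour around the negative axis. The two circles contribute zero in the limit. The jump of $f$ across the cut is $2\mathrm i\operatorname{Im}f(-s+\mathrm i0)$. **Q.E.D.**

### 3.2 Two conductance functions that agree at given weights

The next lemma shows that, on a finite set, a high power of a sampling error equals a polynomial with very small coefficients. For $\alpha\in[k]^l$, write $u^\alpha=u_{\alpha_1}\cdots u_{\alpha_l}$.

**Lemma 4.** Let $u_1,\dots,u_k$ be real functions on a set $Q$ with $|Q|\le M$, and let $m\ge l\ge1$ be integers. Put $\bar u=\frac1k\sum_iu_i$. There are indices $i_1,\dots,i_m\in[k]$ and reals $\theta_\alpha$ such that $\hat u=\frac1m\sum_ju_{i_j}$ satisfies
$$(\hat u-\bar u)^l=\sum_{\alpha\in[k]^l}\theta_\alpha u^\alpha\quad\text{on }Q,\qquad \sum_\alpha|\theta_\alpha|\le M\left(\frac{4el}{m}\right)^{l/2}.\tag{7}$$

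*Proof.* The vectors $u^\alpha\in\mathbb R^Q$ span a space of dimension at most $M$. Choose among them a basis of maximum volume. By Cramer's rule, each coordinate functional $\psi$ of this basis satisfies $|\psi(u^\alpha)|\le1$ for all $\alpha$.

Draw $i_1,\dots,i_m$ independently and uniformly, and set $X_j=u_{i_j}-\bar u$. Then
$$\mathbb E\,\psi\big((\hat u-\bar u)^l\big)^2=m^{-2l}\sum_{j\in[m]^{2l}}\mathbb E\big[\psi(X_{j_1}\cdots X_{j_l})\,\psi(X_{j_{l+1}}\cdots X_{j_{2l}})\big].$$
Each of the two factors has absolute value at most $2^l$.

If an index occurs exactly once in $j$, the term vanishes, since it is linear in an independent variable of mean zero. The other sequences use at most $l$ distinct indices, and there are at most $\binom ml l^{2l}\le(eml)^l$ of them. The second moment is therefore at most $(4el/m)^l$.

Summing over the coordinate functionals, the expected $\ell_1$ norm of the coordinates is at most $M(4el/m)^{l/2}$. Some sample meets this bound. **Q.E.D.**

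**Lemma 5.** Let $l\ge2$ be an integer with $2^l\ge kM$ and $k\ge44800\,l^7$, and put $m=700l^5$. For every set $Q$ of at most $M$ weights, there are $Y_1,Y_2\in\mathcal B$ and a weight $w^\circ$ such that:

a) $Y_1=Y_2$ on $Q$;

b) $Y_2(w)\le3l^4/k$ whenever $\max_iw_i\le1$ and $\sum_iw_i\le2$;

c) $\sum_iw_i^\circ\le2$ and $Y_1(w^\circ)\ge1/(16m)$.

*Proof.* Set $n=l^2$, $N=n-l$ and $\gamma=N/n=1-1/l$. Apply Lemma 4 to $u_i=w_i^{1/n}$. Since $4e/700<1/64$,
$$\sum_\alpha|\theta_\alpha|\le M(8l^2)^{-l}.\tag{8}$$
Regard $\bar u$, $\hat u$ and $\rho=(\hat u/\bar u)^N$ as functions of an arbitrary weight. Using principal branches, define
$$f(z)=z^\gamma\left(\frac{\sqrt z-1}{\sqrt z+1}\right)^l,\qquad g(z)=\frac{f(z)}{(z^{1/N}-1)^l}.$$
The singularity of $g$ at $1$ is removable, and both functions satisfy the assumptions of Lemma 3.

On the cut, $|f(-s+\mathrm i0)|=s^\gamma$ and
$$\operatorname{Im}f(-s+\mathrm i0)=s^\gamma\sin\left(\frac\pi l-2l\arctan s^{-1/2}\right).$$
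This is nonnegative for $s\ge l^4$. Also, $|z^{1/N}-1|\ge\sin(\pi/N)\ge1/N$ on the cut. Using (6) for the second estimate, we obtain
$$f^-(\rho)\le\int_0^{l^4}\frac{s^{\gamma-1}}{\pi}\,ds\le l^4,\qquad g^\pm(\rho)\le\frac{N^l\rho^\gamma}{\sin\pi\gamma}\le lN^l(1+\rho).\tag{9}$$

By (7), the following identity holds on $Q$:
$$\bar u^nf(\rho)=\bar u^N(\hat u-\bar u)^lg(\rho)=\sum_\alpha\theta_\alpha\,u^\alpha\bar u^N\big(g^+(\rho)-g^-(\rho)\big).\tag{10}$$
By Lemma 2 c), the pairs
$$(\bar u^n,\ \bar u^l\hat u^N)\qquad\text{and}\qquad(u^\alpha\bar u^N,\ u^\alpha\hat u^N)$$
consist of members of $\mathcal B$, and each pair has ratio $\rho$. By Lemma 2 b), the functions $\bar u^nf^\pm(\rho)$ and $u^\alpha\bar u^Ng^\pm(\rho)$ belong to $\mathcal B$.

Collect the terms on the right of (10) by sign, writing that side as $\Xi^+-\Xi^-$ with $\Xi^\pm\in\mathcal B$. Define
$$Y_1=\bar u^nf^+(\rho)+\Xi^-,\qquad Y_2=\bar u^nf^-(\rho)+\Xi^+.$$
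Then a) follows from (10).

Under the assumptions of b), $\bar u^n\le2/k$ by the power mean inequality. Moreover,
$$u^\alpha\bar u^N(1+\rho)=u^\alpha(\bar u^N+\hat u^N)\le2.$$
By (8) and (9), $\Xi^+\le2Ml8^{-l}\le2/k$. Thus $Y_2\le(2l^4+2)/k$, which proves b).

For c), let $w_i^\circ=1/m$ on the sampled indices and $w_i^\circ=1/k$ elsewhere. Then $\sum_iw_i^\circ\le2$, $\hat u^n=1/m$ and $1/k\le\bar u^n\le2/k$. Since $k^{1/l}\le2$,
$$k\ge\rho=(\hat u^n/\bar u^n)^{1-1/l}\ge\frac{k}{4m}\ge16l^2.$$
Hence $f(\rho)\ge\frac\rho2\left(1-\frac1{2l}\right)^l\ge\frac\rho4$. It follows that $Y_1(w^\circ)\ge\bar u^nf(\rho)\ge1/(16m)$. **Q.E.D.**

### 3.3 The construction of gates

A *gate* consists of a product $H$ of Euclidean blocks, a subspace $Z\subseteq H$, and vectors $a^-,a^+\in H$.

- It is *closed at* $w$ if $z\in\mathbb Ra^-+Z$ and $Wz\perp Z$ imply $Wz\perp a^+$.
- A *flow* is a vector $\xi\in H$ with $\xi\perp Z$, $\xi^Ta^-=1$ and $\xi^Ta^+=-1$.
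- A *potential* is a vector $\sigma\in a^-+a^++Z$.

We use $Y_1$ and $Y_2$ as the arms of a balanced bridge.

**Lemma 6.** Under the assumptions of Lemma 5, there is a gate closed at every $w\in Q$, with $\dim Z\le2M$ and blocks of dimension at most $2M+2$. It has a flow and a potential satisfying
$$\|\xi\|_{(1)}\le150\,l^{5/2},\qquad\|\sigma\|_{(\infty)}\le4l^2/\sqrt k.\tag{11}$$

*Proof.* Let $\Gamma$ be the finite set of weights with entries in $\{1/k,2/k,\dots,1\}$ and sum at most $2$. Realize $Y_1,Y_2$ on $Q\cup\Gamma\cup\{w^\circ\}$ by affine spaces $\mathcal E_1,\mathcal E_2$ lying in orthogonal block subspaces.

Let $z_1\in\mathcal E_1$ be the minimizer at $w^\circ$, and let $z_2$ minimize $\|\cdot\|_{(\infty)}$ on $\mathcal E_2$. Each point of the unit simplex is dominated by a point of $\Gamma$. The minimax theorem and Lemma 5 b) give
$$\|z_2\|_{(\infty)}^2=\max_{w\ge0,\ \sum w_i=1}\ \inf_{z\in\mathcal E_2}z^TWz\le3l^4/k.$$

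Replace $\mathcal E_j$ by the affine hull of $z_j$ and its minimizers $z_j(w)$ for $w\in Q$. These points remain minimizers. Now $\mathcal E_j=z_j+Z_j$ with $\dim Z_j\le M$, and $\mathcal E_j$ uses at most $M+1$ dimensions of each block. Put
$$Z=Z_1\oplus Z_2,\qquad a^-=z_2+z_1,\qquad a^+=z_2-z_1.$$

Let $w\in Q$, $z\in ta^-+Z$ and $Wz\perp Z$. The optimality conditions give $z=t(z_1(w)+z_2(w))$. Therefore
$$z^TWa^+=t\big(Y_2(w)-Y_1(w)\big)=0,$$
and the gate is closed at $w$.

The vector $\sigma=2z_2$ is a potential satisfying (11). The vector $\xi=W^\circ z_1/Y_1(w^\circ)$ is a flow. By the Cauchy–Schwarz inequality,
$$\|\xi\|_{(1)}^2\le\frac{\sum_iw_i^\circ}{Y_1(w^\circ)}\le32m\le150^2l^5.$$
**Q.E.D.**

### 3.4 Answering the queries

From now on, $p=11k^2M$ and $d=30k^2M$.

**Lemma 7.** Consider a deterministic method of width $M$ with at most $T-1$ rounds, where $1\le T\le k$. For each $t\in[T]$, fix a rule that assigns to any set of at most $M$ weights a gate closed on that set. Assume these gates have flows and obey the dimension bounds of Lemma 6.

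Then there are gates $(H_t,Z_t,a_t^-,a_t^+)$ given by these rules, and instances $(B_0,b)$ and $(B_1,b)$ with orthonormal rows, such that:

a) the method receives the same answers on both instances;

b) $\mathrm{OPT}(B_0,b)$ is the minimum of $\|v\|_{(1)}$ over the orthogonal sum $\bigoplus_tH_t$, subject to
$$v\perp Z_t\ \ (t\le T),\qquad v^Ta_1^-=1,\qquad v^T(a_t^++a_{t+1}^-)=0\ \ (t<T);\tag{12}$$

c) $\mathrm{OPT}(B_1,b)$ is the same minimum with the additional constraint $v^Ta_T^+=0$.

*Proof.* Add empty rounds if necessary. By Lemma 1, we may assume that each round consists of at most $7kM$ weighted queries with at most $M$ distinct weights.

We maintain a block subspace $V$ of used directions, a subspace $R\subseteq V$ of rows, and an isometry from a subspace $U\subseteq\mathbb R^p$ onto $R$. The final matrices $B_0^T$ and $B_1^T$ will extend this isometry, so we denote it by $B^T$.

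Choose the first gate closed at $(1,\dots,1)$, and set $V=H_1$ and $R=\mathbb Ra_1^-+Z_1$. The gate has a flow, so $a_1^-\notin Z_1$. Hence some $v_0\in R$ satisfies $v_0\perp Z_1$ and $v_0^Ta_1^-=1$. Closedness gives $v_0\perp a_1^+$. Choose an isometry onto $R$, define $b$ by $B^Tb=v_0$, and give $b$ to the method.

In round $t$, proceed as follows.

1. Enlarge $V$ to contain the blocks of all queried vectors $h$.
2. Enlarge $U$ to contain all queried vectors $g$. Map its new directions isometrically to directions of block 1 orthogonal to $V$. Add these *padding rows* to $R$ and $V$.
3. Choose gate $t+1$ closed at the queried weights, and embed $H_{t+1}$ orthogonally to $V$. Add $Z_{t+1}$ and $a_t^++a_{t+1}^-$ to $R$, add $H_{t+1}$ to $V$, and extend the isometry.
4. For each query $(w,h,g)$, find the unique $z\in R$ such that $r=Wz+h-B^Tg$ is orthogonal to $R$. Return $v=h+Wz$ and the vector $y\in U$ with $B^Ty=z$.

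In step 4, the component $z'$ of $z$ in $H_{t+1}$ lies in $\mathbb Ra_{t+1}^-+Z_{t+1}$. The component of $r$ in $H_{t+1}$ is $Wz'$, and it is orthogonal to $Z_{t+1}$. Closedness implies $r\perp a_{t+1}^+$.

Since $r\in V$, it is also orthogonal to all later gates and padding rows. Thus $r$ is orthogonal to every row added later, and to $a_T^+$.

After the last round, keep $R$ for $B_0$ and add $a_T^+$ to it for $B_1$. In each case, extend the isometry to all of $\mathbb R^p$ with further padding rows. There is enough room: each gate and its round use at most $10kM$ rows and $18kM$ directions per block, and the final padding uses at most $p$ directions.

For either matrix, every residual in step 4 satisfies $B_jr=0$. This is (2), which proves a).

Finally, $B_jv=b$ means that $v-v_0$ is orthogonal to the rows. The vector $v_0$ is orthogonal to all the listed generators except $a_1^-$. Projecting $v$ onto $\bigoplus_tH_t$ preserves the constraints and does not increase any block norm. This gives b) and c). **Q.E.D.**

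### 3.5 The lower bound for deterministic methods

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Let $k\ge4$, $M\ge1$, $0<\epsilon\le1/8$ and $l=\lceil\log_2(kM)\rceil$. Suppose a deterministic method of width $M$, receiving exact answers, estimates $\mathrm{OPT}$ with relative error $\epsilon$ on all instances (1) with
$$BB^T=I,\qquad p=11k^2M,\qquad d=30k^2M.$$
Then its worst case number of rounds is at least
$$\left\lfloor c_0\min\left\{\frac{k^{1/3}\log^{2/3}\epsilon^{-1}}{l^3},\ \frac{k}{l^9}\right\}\right\rfloor.\tag{13}$$

*Proof.* Put $k_0=180^3l^9$. Taking $c_0\le180^{-3}$, we may assume $k\ge k_0$. Define
$$L=\min\left\{\left\lfloor\log_4\frac1{2\epsilon}\right\rfloor,\left\lfloor\frac{k}{k_0}\right\rfloor\right\},\qquad k'=\left\lfloor\frac kL\right\rfloor,\qquad S=\left\lfloor\frac{k'^{1/3}}{180l^3}\right\rfloor,\qquad T=LS.$$
Then $L,S\ge1$ and $T\le k$. Moreover, $T$ is at least (13) for a suitable $c_0$. We show that $T-1$ rounds do not suffice.

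Select $L$ disjoint groups of $k'$ cones. Place the first $S$ gates in group 1, the next $S$ in group 2, and so on. Each gate is obtained from Lemma 6, with $k'$ in place of $k$ and the weights restricted to its group.

In group $j$, multiply the vectors $a^\pm$ by $2^{j-1}\beta$, where $\beta=\sqrt{k'/S}/(4l^2)$. This preserves closedness, divides flows by the same factor, and multiplies potentials by it. Apply Lemma 7 with these rules.

The gates are orthogonal within each block. By (11) and $180^{3/2}>2400$, the sums over the gates of group $j$ satisfy
$$2^{j-1}\Big\|\sum_t\xi_t\Big\|_{(1)}\le\frac{600\,l^{9/2}S^{3/2}}{\sqrt{k'}}\le\frac14,\qquad\Big\|\sum_t\sigma_t\Big\|_{(\infty)}\le2^{j-1}.\tag{14}$$

Consider vectors $v$ in the gates of group $j$ that satisfy the homogeneous constraints of (12) internal to the group. Require $v^Ta^-=1$ at its first gate, and write $I(v)=-v^Ta^+$ at its last gate. For $\lambda\ge0$, let
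$$\Phi_j(\lambda)=\min_v\big\{2^{j-1}\|v\|_{(1)}+\lambda|I(v)|\big\}.$$
This function is concave and nondecreasing. The sum of the flows gives $\Phi_j(\lambda)\le\frac14+\lambda$.

Telescoping gives $v^T\sum_t\sigma_t=1-I(v)$. Hence (14) implies $2^{j-1}\|v\|_{(1)}\ge|1-I(v)|$, and so $\Phi_j(1)\ge1$. For $0\le\lambda<\lambda'\le1/2$, concavity now yields
$$\frac{\Phi_j(\lambda')-\Phi_j(\lambda)}{\lambda'-\lambda}\ge\frac{\Phi_j(1)-\Phi_j(\lambda')}{1-\lambda'}\ge\frac{3/4-\lambda'}{1-\lambda'}\ge\frac12.\tag{15}$$

Set $V_L=\Phi_L(0)$ and $V_L'=\Phi_L(1/2)$. For $j<L$, set
$$V_j=\Phi_j(V_{j+1}/2),\qquad V_j'=\Phi_j(V_{j+1}'/2).$$
Different groups use different cones, so their costs add. By homogeneity, $\mathrm{OPT}(B_0,b)=V_1$. Requiring the last value of $I$ to vanish costs at least as much as penalizing it, so $\mathrm{OPT}(B_1,b)\ge V_1'$.

By induction, all $V_j$ and $V_j'$ are at most $3/4$. Thus (15) applies at every stage and gives $V_1'-V_1\ge4^{-L}$. Since $\epsilon\le4^{-L}/2\le1/8$,
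$$\frac{\mathrm{OPT}(B_1,b)}{\mathrm{OPT}(B_0,b)}\ge1+\frac43\,4^{-L}>\frac{1+\epsilon}{1-\epsilon}.$$
The method returns the same number on both instances, so it fails on one of them. **Q.E.D.**

### 3.6 Tightness for fixed accuracy

The following upper bound is not new in substance. We include the argument of Ene and Vladu (2019), applied to blocks, to check that it fits our model.

**Proposition 1.** For $BB^T=I$, $k\ge8$ and $0<\epsilon\le1/8$, relative error $O(\epsilon)$ is attained deterministically with width $O(\epsilon^{-1}\log k)$ in $O(k^{1/3}\epsilon^{-1}\log(k/\epsilon))$ rounds.

*Proof.* We have $\|b\|\le\mathrm{OPT}\le\sqrt k\|b\|$. Test in parallel a grid of guesses with ratio $1+\epsilon$. By scaling, it suffices to describe the test for the guess $1$.

Let $\mathcal E=\{B^Ty:b^Ty=1\}$ and $Y=Y_{\mathcal E}$. Duality gives
$$\mathrm{OPT}^{-2}=\min_{z\in\mathcal E}\|z\|_{(\infty)}^2\ge Y(w)\Big/\sum_iw_i.$$
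Start with $w_i=1/k$. One weighted query gives the minimizer $z$ at $w$. Set $w_i'=w_i\max\{1,\|z^{(i)}\|^2\}$ and repeat. Since $z^TWz'=Y(w)$ for all $z'\in\mathcal E$, completing the square gives
$$Y(w')-Y(w)\ge\sum_iw_i\|z^{(i)}\|^2(1-w_i/w_i')=\sum_i(w_i'-w_i).$$
If $\sum_iw_i$ reaches $1/\epsilon$, then $\mathrm{OPT}^{-2}\ge1-\epsilon$.

Otherwise, only $O(k^{1/3}/\epsilon)$ steps have $\|z\|_{(\infty)}>k^{1/3}$. Every other step satisfies $\|z^{(i)}\|\le1+k^{1/3}\log(w_i'/w_i)$. The average of $\lceil k^{1/3}\epsilon^{-1}\log(k/\epsilon)\rceil$ such vectors shows that $\mathrm{OPT}^{-1}\le1+\epsilon$. **Q.E.D.**

## 4 Analysis of randomized methods

The gates above depend on the queries, so Theorem 1 does not apply to randomized methods. For these we allow a small error. A solver is *$\eta$-stable* if each answer is correct for some matrix $\tilde B$ with $\|\tilde B-B\|\le\eta$. The matrix $\tilde B$ may vary between queries. For a singular system, either a solution or a report of singularity counts as correct.

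The proof uses a randomly rotated chain, as in Woodworth and Srebro (2016), with each link hidden in a random component, as in Carmon et al. (2021). The additional point is that a full Newton solve decays geometrically along this chain.

**Theorem 2.** There is an absolute constant $c_1>0$ with the following property. Let $k\ge2$, $M\ge1$ and $0<\eta\le1/2$. There are $p,d$, polynomial in $k$, $M$ and $1/\eta$, such that every randomized method of width $M$ with fewer than
$$\left\lfloor c_1k^{1/3}/\log(kM/\eta)\right\rfloor$$
rounds fails with probability greater than $1/3$ to estimate $\mathrm{OPT}$ with relative error $1/2$, for some instance (1) and some $\eta$-stable solver. The singular values of $B$ lie in $[1,\sqrt5]$.

*Proof.* We may assume that $k$ is large. Let $T=\lfloor k^{1/3}/3\rfloor$ and $d=2p$.

*The instance.* Draw the following independently and uniformly:

- a bit $\chi$ and indices $i_1,\dots,i_T\in[k]$;
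- orthonormal vectors $\omega_1,\dots,\omega_T\in\mathbb R^p$;
- for each $i$, $2T$ orthonormal vectors $\nu_{t,i},\zeta_{t,i}$ in the first $p$ coordinates of block $i$.

We call $t$ the level of these objects. Put $\nu_0=0$, $\nu_t=\nu_{t,i_t}$ for $1\le t<T$, and $\nu_T=\chi\nu_{T,i_T}$. Define
$$\zeta_t=k^{-1/2}\sum_i\zeta_{t,i},\qquad a_t=\zeta_t+\nu_t-\nu_{t-1}.$$
Let $B_*$ select the last $p$ coordinates of block 1, and set
$$B^{[j]}=B_*+\sum_{t\le j}\omega_t(a_t-B_*^T\omega_t)^T,\qquad B=B^{[T]},\qquad b=\omega_1.$$
The Gram matrix of the $a_t$ lies between $I$ and $5I$, which gives the claim on singular values.

If $\chi=1$, then $\sum_t\nu_t$ is feasible and $\mathrm{OPT}\le T$. If $\chi=0$, every feasible $v$ satisfies $v^T\sum_t\zeta_t=1$, so $\mathrm{OPT}\ge\sqrt{k/T}\ge5T$. A correct estimate therefore determines $\chi$.

*Simulated answers.* Let $\ell=\lceil\log_2(200kM/\eta)\rceil$, and suppose the method uses $R$ rounds with $1+R\ell<T$. In round $q$, put $j=1+(q-1)\ell$ and $j'=j+\ell$. Answer product queries using $B^{[j']}$.

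For a Newton query, project the vectors $\nu_{t,i},\zeta_{t,i}$ with $j<t\le j'$, within the first $p$ coordinates, to be orthogonal to the earlier vectors, to the range of $E_i$ in (5), and to block $i$ of $r$ in (4). Likewise, project these $\omega_t$ to be orthogonal to the earlier ones and to $r_1$. Orthonormalize, breaking degeneracies by a fixed rule, and mark the results with primes.

Let $B'$ be $B^{[j']}$ formed with these modified vectors, and answer exactly for $B'$. Treat weighted queries in the same way, using $h$ and $g$. The answers through round $q$ depend only on the method's coins and the levels up to $j'$. Hence the simulated output is independent of $\chi$.

*Decay.* Fix a solve. Let $v$ and $y$ be the parts of its solution that are multiplied by $B'$ and $B'^T$. If the system is singular, use a nonzero null vector instead of a solution.

For $j<t\le j'$, put $I_t=v^T\nu_t'$ and $y_t=y^T\omega_t'$. Also put $I_j=v^T\nu_j$, $y_{j'+1}=0$ and $\bar w=\frac1k\sum_iw_i$. Taking inner products of the system with the modified vectors gives
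$$I_t=w_{i_t}(y_t-y_{t+1}),\qquad I_{t-1}=I_t+\bar wy_t\qquad(j<t\le j').$$
By backward induction, all these quantities have the sign of $I_{j'}$. Hence $|I_{t-1}|\ge(1+\bar w/w_{i_t})|I_t|$, and
$$|I_{j'}|\le\|v\|\prod_{t=j+1}^{j'}\frac{w_{i_t}}{w_{i_t}+\bar w}.\tag{16}$$
These indices are independent of the query. By Jensen's inequality, each factor has mean at most $1/2$. There are at most $kM$ queries, so Markov's inequality shows that all the products in (16) are at most $\eta/8$, except with probability $1/25$.

*Backward error.* If a unit vector is determined by the coins and the first $t$ levels, its squared inner product with any random frame vector of a later level has mean at most $1/(p-2T)$. Apply this with $t=j$ to the normalized product queries and to orthonormal bases of the directions projected out. Apply it with $t=j'$ to the normalized vectors $v$ and $y$.

There are polynomially many such inner products. For $p$ polynomial in $k$, $M$ and $1/\vartheta$, all have absolute value at most $\vartheta$, except with probability $1/25$.

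On these events, and for small $\vartheta$, we have $\|B'-B^{[j']}\|\le\operatorname{poly}(k)\vartheta$. The only vector of level at most $j'$ occurring in $B-B^{[j']}$ is $\nu_{j'}$. By (16), $E=B'-B$ therefore satisfies
$$\|Ev\|\le\big(\eta/8+\operatorname{poly}(k)\vartheta\big)\|v\|,\qquad\|E^Ty\|\le\operatorname{poly}(k)\vartheta\,\|y\|.$$
Choose $\vartheta=\eta/\operatorname{poly}(k)$ so that both coefficients are at most $\eta/2$.

Let $P_v,P_y$ be the orthogonal projections onto the spans of $v,y$. As in Kahan et al. (1982), put
$$\tilde B=B+EP_v+P_yE(I-P_v).$$
Then $\|\tilde B-B\|\le\eta$, $\tilde Bv=B'v$ and $\tilde B^Ty=B'^Ty$. The simulated answer is therefore correct for $\tilde B$. For a product query, the inner product bounds directly give a rank-one correction of norm at most $\eta$.

Let the solver return the simulated answer whenever that answer is $\eta$-stable, and the exact answer otherwise. The success probability is at most $1/2+2/25<2/3$. Averaging fixes an instance and a solver for which this remains true. **Q.E.D.**

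## 5 Conclusion

In the black-box model, the dimension-free $O(k^{1/2}\log\epsilon^{-1})$ iteration bound for SOCP cannot be reduced below $k^{1/3}$, up to logarithmic factors, by solving polynomially many MZ systems in parallel. This holds for deterministic methods with exact solves, and for randomized methods with inverse-polynomial backward error. The exponent $1/3$ is optimal for sums of norms at fixed accuracy. We have not proved the bound for randomized methods with exact solves, nor determined the best parallel exponent for general SOCP.
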